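\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\fC}{\mathfrak C}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fc}{\mathfrak c}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[Kernel CCA of Gaussian repeated measures data]{Exact rates and a breakdown
threshold for multiple kernel canonical correlation analysis of Gaussian repeated
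measures data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multiple canonical correlation analysis (CCA) of repeated measures data, a block
of measurements at $T$ time points can be embedded with a Gaussian kernel or treated
as a function. G\'orecki, Krzy\'sko, Gnettner and Kokoszka state one consistency
rate, free of $T$, for both approaches. We study $n$ independent units with
nondegenerate, jointly Gaussian features. We assume covariance eigenvalues of order
$j^{-a}$, $a>1$, and a separated leading canonical correlation with square-integrable
weights. There are two main results.

(1) Let $T=(\log n)^{\kappa+o(1)}$ with $\kappa>1$. Let the kernel parameter
$\gamma$ be such that $\gamma T=(\log n)^{\alpha+o(1)}$ is bounded below, with
$\alpha<a$. Then the smallest squared error of the kernel approach is
$n^{-(2-\beta)/(2+\beta)+o_P(1)}$, where $\beta=(\kappa-1)/(a\kappa-\alpha)$. The
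lower bound holds simultaneously for all ridge parameters in $(0,1]$, both for the
eigenvector and for the canonical scores. The functional approach is faster by a
power of $n$.

(2) If $\gamma$ is fixed and the eigenvalues follow an asymptotic power law, the
eigenvector estimator breaks down at an explicit threshold. For $p$ Brownian
indicators per feature, the threshold is $T=8(\log n)^2/(\pi^2p^2\gamma)$. Below it,
a ridge estimator is consistent. Above it, the whole span of the embedded data is
asymptotically orthogonal to the target.

We also show that the previously stated rate does not hold for the Gaussian kernel,
already for a bivariate normal pair.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Canonical correlation analysis (CCA) goes back to Hotelling \cite{Hot}, and its
versions for several sets of variables were systematized by Kettenring \cite{Ket}.
G\'orecki, Krzy\'sko, Gnettner and Kokoszka \cite{GKGK} recently adapted it to $n$
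units on which $L$ features are followed over $T$ time points, so that feature $l$ of
one unit is a $T\times p_l$ matrix. Their kernel approach embeds these matrices into
a reproducing kernel Hilbert space (RKHS) by means of
\begin{equation}\label{e:kernel}
K_l(x,y)=\exp(-\gamma\|x-y\|_F^2).
\end{equation}
Their functional approach applies linear CCA to the time courses. For both, and for a
ridge parameter with $\epsilon_n\to0$ and $n^{1/3}\epsilon_n\to\infty$, they state the
rate
\begin{equation}\label{e:claimed}
O_P\big(\max\{\epsilon_n,\ \epsilon_n^{-3/2}n^{-1/2}\}\big)
\end{equation}
for eigenvalues and eigenvectors. It is at best $n^{-1/5}$. On both of their data
sets, they find that the functional approach performs better.

This paper asks how accurate the kernel approach can be made by choosing the
regularization, and how many time points it can use. We answer for Gaussian features.
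The two approaches then estimate the same canonical variables, so their errors can be
compared directly.

\subsection*{A motivating example}
Let each feature consist of $p$ independent standard Brownian motions, recorded at
the times $1/T,\ldots,1$. Let the features be correlated most strongly through a time
average, as specified in Example~\ref{ex:bm}. Keep $\gamma$ fixed, as in \cite{GKGK},
and let an oracle choose the ridge parameter in $(0,1]$ after seeing both the data and
the truth. Table~\ref{tab:1} shows the resulting error. The rate deteriorates once $T$
exceeds $(\log n)^{1+o(1)}$, and the estimator breaks down at a multiple of
$(\log n)^2$. In every row, the squared error of the functional approach is at most
$n^{-1+o_P(1)}$.

\begin{table}[ht]
\caption{Smallest squared error of the unit eigenvector estimator in multiple kernel
CCA, for Brownian time courses and fixed $\gamma$}\label{tab:1}
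\begin{tabular}{ll}
\toprule
Number of time points & Squared error\\
\midrule
$T=(\log n)^{\kappa+o(1)}$, \ $0\le\kappa\le1$ & at most $n^{-1+o_P(1)}$\\
$T=(\log n)^{\kappa+o(1)}$, \ $1<\kappa<2$ & $n^{-(\kappa+1)/(3\kappa-1)+o_P(1)}$\\
$T\sim x(\log n)^2$, \ $0<x<8/(\pi^2p^2\gamma)$ & $o_P(1)$\\
$T\sim x(\log n)^2$, \ $x>8/(\pi^2p^2\gamma)$ & $2-o_P(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Connections to previous research}
The need for regularization in functional CCA was shown in \cite{LMS}. A population
theory for several functional features is given in \cite{YT}. Fukumizu, Bach and
Gretton \cite{FBG} proved consistency of kernel CCA for $L=2$, and Fan and Lian
\cite{FL} derived minimax rates for canonical functions in the RKHS. Such rates do
not apply here. The optimal transformations of Gaussian features are linear
\cite{Lan,GZ}, and a Gaussian RKHS contains no nonzero polynomial \cite{Minh}. Our
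results rest on measuring how far a linear function is from this RKHS as $T$ grows.

The eigenfunctions of the Gaussian kernel under a Gaussian law are classical
\cite[Section 4.3]{RW}. The decay of its eigenvalues in many or infinitely many
variables is studied in \cite{FHW,GRR}, with a view to worst-case approximation of
functions inside the RKHS. Kernel ridge regression is analyzed under assumed source
and capacity conditions in \cite{CDV}, for product kernels in large dimensions in
\cite{ZLCL}, and for Gaussian inputs with power-law covariance in \cite{WL,RWL}. We
are not aware of an earlier derivation of the bias exponent or of the threshold
obtained below.

We use several known ideas. Kernel eigenvalues are linked to multiplicative counting
problems in \cite{WL}. Our counts follow the Rankin and binomial bounds for integers
without large prime factors \cite{HT}. Logarithms of tensor product eigenvalues are
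treated as sums of independent variables in \cite{LT}. The approximation of the
high-frequency part of a Gram matrix by a multiple of the identity is central to
\cite{MMM}.

\subsection*{Contributions}
Theorem~\ref{t:rates} gives upper bounds and, once $T$ exceeds a power of $\log n$
greater than one, matching lower bounds. They hold for every distribution that
satisfies our assumptions, and not only for a least favorable one. Compactness of the
correlation operators is not needed. The lower bound is uniform over ridge parameters
and over a class of spectral filters, so data-driven tuning within this class cannot
avoid it. Theorem~\ref{t:threshold} locates the breakdown for fixed $\gamma$, with its
constant. Its negative part applies to every estimator in the span of the embedded
data. Theorem~\ref{t:func} separates the two approaches by a power of $n$. Finally,
\eqref{e:claimed} fails under the hypotheses of \cite[Theorem 1]{GKGK}. We give
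examples in which it fails by a logarithmic factor for fixed $T$, and by a power of
$n$ for fully observed curves.

\subsection*{Organization of the paper}
Section~\ref{sec:kcca} contains the model and the rates of the kernel approach. The
threshold is derived in Section~\ref{sec:threshold}, and the functional approach is
treated in Section~\ref{sec:fcca}. Section~\ref{sec:ex} works out the examples, and
Section~\ref{sec:final} discusses the scope of the results.

\section{Multiple kernel CCA in the case of Gaussian repeated measures data}
\label{sec:kcca}

The numbers $L\ge2$ and $p_1,\ldots,p_L$ are fixed. The number $T$, the kernel
parameter and the law of the data may depend on $n$. The letters $c,C$ denote positive
constants that do not depend on $n$ and may change from line to line. Norms of
operators are operator norms.

Feature $X_l$ takes values in $\mathcal S_l=\R^{T\times p_l}$, normed by
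$\|x\|^2=\|x\|_F^2/T$. The kernel \eqref{e:kernel} is then
\[
K_l(x,y)=\exp(-\Gamma\|x-y\|^2),\qquad \Gamma=\gamma T.
\]
We also allow $T=\infty$. In that case $\mathcal S_l=L^2([0,1],\R^{p_l})$, and
$\Gamma$ is the kernel parameter.

Let $\cH_l$ be the RKHS of $K_l$, let $\cH=\bigoplus_l\cH_l$, and let $C_{l,k}$ be the
covariance and cross-covariance operators of the embedded features. We write $D$ and
$O$ for the diagonal and off-diagonal parts of the block operator $(C_{l,k})$. The map
$h\mapsto h(X_l)-\E h(X_l)$ from $\cH_l$ to $L^2(\PP)$ has a polar decomposition
$V_lC_{l,l}^{1/2}$. The population operator $\fC$ has zero diagonal blocks and
off-diagonal blocks $V_l^*V_k$. Thus $O=D^{1/2}\fC D^{1/2}$, and $V_l^*V_k$ is the
bounded operator denoted by $C_{l,l}^{-1/2}C_{l,k}C_{k,k}^{-1/2}$ in \cite{FBG,GKGK}.

We observe $[X_1^{(i)},\ldots,X_L^{(i)}]$, $1\le i\le n$. With the centering matrix
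$H=I-n^{-1}\mathbf 1\mathbf 1^\top$, put
\[
S_lh=n^{-1/2}H\big(h(X_l^{(1)}),\ldots,h(X_l^{(n)})\big)^\top .
\]
The sample covariance operators are $\wh C_{l,k}=S_l^*S_k$, with diagonal part $\wh D$
and off-diagonal part $\wh O$. Let $S_l=U_l\wh C_{l,l}^{1/2}$ be the polar
decomposition on $\cH_l$, and let $U$ be block diagonal with blocks $U_l$. Let $\cU$
have zero diagonal blocks and off-diagonal blocks $U_l^*U_k$. Then $\|\cU\|\le L$.

\begin{Definition}\label{d:filter}
A filter of level $\epsilon>0$ is a nondecreasing function $\psi:[0,\infty)\to[0,1]$
with
\[
1-\epsilon/x\le\psi(x)^2\le x/\epsilon,\qquad x>0.
\]
Put $\Psi=\psi(\wh D)$ and $\wh\fC=\Psi\cU\Psi$. We denote by $\wh\rho$ the largest
eigenvalue of $\wh\fC$, by $\wh\ff$ a corresponding unit eigenvector, and by
$\wh z=U\Psi\wh\ff\in(\R^n)^L$ the vector of canonical scores.
\end{Definition}

\begin{Remark}
The ridge filter $\psi(x)^2=x/(x+\epsilon)$ gives
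$\wh\fC=(\wh D+\epsilon)^{-1/2}\wh O(\wh D+\epsilon)^{-1/2}$, the estimator of
\cite{GKGK}. Up to a common factor, $\wh z$ then lists the centered values of the
fitted transformations at the data. The filter $\psi=1_{[\epsilon,\infty)}$ gives CCA
of the leading kernel principal components.
\end{Remark}

We now state the assumptions.

\begin{Assumption}\label{a:gauss}
The units are independent copies of a centered, jointly Gaussian $[X_1,\ldots,X_L]$.
For some fixed $a>1$, the covariance eigenvalues of $X_l$ in $\mathcal S_l$ satisfy
$cj^{-a}\le\mu_{l,j}\le Cj^{-a}$ for $1\le j\le Tp_l$.
\end{Assumption}

Larger values of $a$ correspond to smoother time courses. Let $\xi_{l,j}$ be the
standardized principal component scores of $X_l$. Let $R$ be their correlation
operator, with blocks $R_{l,k}=(\E\xi_{l,i}\xi_{k,j})_{i,j}$.

\begin{Assumption}\label{a:gap}
For some fixed $\Delta\in(0,1)$, we have $R\succeq\Delta I$, and $R-I$ has an
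eigenvalue $\rho\ge\Delta$ with a unit eigenvector $\fc=(\fc_{l,j})$ such that
\[
R-I\preceq(1-\Delta)\rho I\ \text{ on }\fc^\perp,
\qquad \sum_{l,j}\fc_{l,j}^2/\mu_{l,j}\le1/\Delta .
\]
\end{Assumption}

This says that linear multiple CCA is well posed. Its canonical variables are
$g_l(X_l)=\sum_j\fc_{l,j}\xi_{l,j}$, and the last sum is the squared norm of their
weight functions. Put $\ff=(V_l^*g_l(X_l))_l$ and $z=(S_lg_l)_l$. Lemma~\ref{l:pop}
below shows that $(\rho,\ff)$ is the leading eigenpair of $\fC$. The errors of the
eigenvector and of the scores are
\[
\delta_1=\min_\pm\|\pm\wh\ff-\ff\|,\qquad \delta_2=\min_\pm\|\pm\wh z-z\| .
\]

\begin{Assumption}\label{a:regime}
We have $\Gamma\ge c$, $\log\Gamma/\log\log n\to\alpha\in[0,a)$ and
$\log T/\log\log n\to\kappa\in[0,\infty]$.
\end{Assumption}

A fixed $\gamma$ corresponds to $\alpha=\kappa$. The choice $\gamma\asymp1/T$, which
matches the bandwidth to the typical distance between two units, corresponds to
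$\alpha=0$. The rates depend on the model only through
\begin{equation}\label{e:beta}
\beta=\begin{cases}
0,&\kappa\le1,\\
(\kappa-1)/(a\kappa-\alpha),&1<\kappa<\infty,\\
1/a,&\kappa=\infty.
\end{cases}
\end{equation}
Note that $\beta<1/a$ if $\kappa<\infty$.

\begin{Example}\label{ex:bm}
Let each $X_l$ consist of $p$ independent standard Brownian motions, observed at
$1/T,\ldots,1$, or on $[0,1]$ if $T=\infty$. The covariance eigenvalues are
\begin{equation}\label{e:bm}
\Big(2T\sin\frac{(2j-1)\pi}{4T+2}\Big)^{-2},\quad 1\le j\le T,
\qquad\text{or}\qquad \big(\pi(j-\tfrac12)\big)^{-2},\quad j\ge1,
\end{equation}
each repeated $p$ times. So Assumption~\ref{a:gauss} holds with $a=2$. Let $\fc_0$ be
the coefficient vector of the standardized time average of the first indicator. For
$l\ne k$, put $R_{l,k}=Q$, where $Q\succeq0$, $Q\fc_0=\fc_0/2$ and $Q\preceq I/3$ on
$\fc_0^\perp$. The time average has variance at least $1/3$. Hence
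Assumption~\ref{a:gap} holds with $\rho=(L-1)/2$ and $\Delta=1/3$. For $T=\infty$, the
operator $Q$ need not be compact.
\end{Example}

We can now state the main result of this section. A relation $Y_n=n^{x+o_P(1)}$ means
that, for every $\vartheta>0$, we have $n^{x-\vartheta}\le Y_n\le n^{x+\vartheta}$ on
events whose probability tends to one. One-sided relations are read in the same way.

\begin{Theorem}\label{t:rates}
Let Assumptions \ref{a:gauss}--\ref{a:regime} hold, and let $i\in\{1,2\}$.

\textup{(a)} For deterministic filters of level $\epsilon_n=n^{-\tau}$, $0<\tau<1$,
\[
\delta_i^2\le n^{-\min\{\tau(1-\beta/2),\ 1-\tau\beta\}+o_P(1)},
\]
with equality if $\beta>0$. If $\beta=0$, the level $(\log n)^4/n$ gives
$\delta_i^2\le n^{-1+o_P(1)}$.

\textup{(b)} Let $\beta>0$ and fix $\tau_0>0$. Let $\mathcal F_n$ consist of all ridge
filters with $0<\epsilon\le1$ and all filters of level at most $n^{-\tau_0}$. Then
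\[
\inf_{\psi\in\mathcal F_n}\delta_i^2=n^{-\frac{2-\beta}{2+\beta}+o_P(1)} .
\]
This rate is attained by the ridge filter with $\epsilon_n=n^{-2/(2+\beta)}$.

\textup{(c)} For the ridge filter with $\epsilon_n=n^{-\tau}$, $0<\tau<1/2$,
\[
\rho-\wh\rho=\epsilon_n^{\,1-\beta/2+o_P(1)} .
\]
If, moreover, $T<\infty$, $\gamma$ and the law of the data are fixed, then with
probability tending to one
\[
\rho-\wh\rho\asymp\epsilon_n\big(\log(1/\epsilon_n)\big)^{1+d/2},
\qquad d=\max\{Tp_l:g_l\ne0\}.
\]
\end{Theorem}

The proof uses the three functions
\[
b(t)=t\ip{\ff}{(D+t)^{-1}\ff},\qquad N(t)=\tr D(D+t)^{-1},\qquad
M(t)=\tr 1_{[t,\infty)}(D).
\]
The function $b$ is nondecreasing, $b\le1$, and $b(t)/t$ is nonincreasing. Moreover,
\begin{equation}\label{e:var}
b(t)=\min_{y\in\cH}\big\{\|D^{1/2}y-\ff\|^2+t\|y\|^2\big\},
\quad\text{attained at } y_t=D^{1/2}(D+t)^{-1}\ff .
\end{equation}
Lemmas~\ref{l:pop} and \ref{l:exp} evaluate these functions. Lemmas~\ref{l:samp} and
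\ref{l:bounds} bound the errors in terms of them.

For $v>0$, put
\[
w=\sqrt{1+8v},\qquad B(v)=\frac{w-1}{w+1},\qquad\text{so that}\quad
\frac{B}{(1-B)^2}=2v .
\]
It follows that
\begin{equation}\label{e:B}
B\le\min\{1,2v\},\qquad (1-B)^{-1}\le1+2v,\qquad B^{-1}\le2+(2v)^{-1}.
\end{equation}
When the feature $l$ is understood, we write $B_j=B(\Gamma\mu_{l,j})$. For finitely
supported multi-indices $\mathbf k$, we put
$\lambda_{\mathbf k}=\prod_j(1-B_j)B_j^{k_j}$.

\begin{Lemma}\label{l:pop}
Under Assumptions \ref{a:gauss} and \ref{a:gap}, the following hold for every
$\Gamma>0$.

\textup{(a)} The operator $C_{l,l}$ is injective. It is obtained by subtracting a
positive rank-one operator from an operator with eigenvalues $\lambda_{\mathbf k}$.

\textup{(b)} We have $\|\ff\|=1$, $\fC\ff=\rho\ff$, and $\fC\preceq(1-\Delta)\rho I$
on $\ff^\perp$.

\textup{(c)} Draw $(l,j_*)$ with probabilities $\fc_{l,j}^2$. Given this pair, draw
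independent negative binomial variables $m_j$ with
\begin{equation}\label{e:nb}
\E x^{m_j}=\Big(\frac{1-B_j^2}{1-B_j^2x}\Big)^{r_j},\qquad
r_{j_*}=\tfrac32,\quad r_j=\tfrac12\ \text{ for } j\ne j_* .
\end{equation}
Then the spectral measure of $\ff$ with respect to $D$ is the law of
$\Lambda=\lambda_{\mathbf 0}B_{j_*}\prod_jB_j^{2m_j}$. In particular,
$b(t)=\E[t/(\Lambda+t)]$.
\end{Lemma}

\begin{proof}
Let $\mathsf H_k$ be the orthonormal Hermite polynomials of $N(0,1)$. Mehler's formula
reads
\begin{equation}\label{e:mehler}
\sum_{k\ge0}q^k\mathsf H_k(x)\mathsf H_k(y)
=\frac1{\sqrt{1-q^2}}\exp\Big(\frac{2qxy-q^2(x^2+y^2)}{2(1-q^2)}\Big),\qquad |q|<1.
\end{equation}
The functions $\phi_k(x)=w^{1/4}e^{-(w-1)x^2/4}\mathsf H_k(\sqrt w\,x)$ form an
orthonormal basis of $L^2(N(0,1))$. Taking $q=B$ in \eqref{e:mehler} gives
$e^{-v(x-y)^2}=\sum_k(1-B)B^k\phi_k(x)\phi_k(y)$.

Fix $l$, and let $\phi_{\mathbf k}=\prod_j\phi_{k_j}(\xi_{l,j})$, where the $j$th
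factor uses $v=\Gamma\mu_{l,j}$. These functions form an orthonormal eigenbasis of the
integral operator of $K_l$, with eigenvalues $\lambda_{\mathbf k}>0$. This is also
true for $T=\infty$. Indeed, $\sum_j(w_j-1)<\infty$, so the product $\phi_{\mathbf 0}$
converges boundedly to a positive limit, and the eigenvalue equations follow by
dominated convergence. The system is complete because the ratios
$\phi_{\mathbf k}/\phi_{\mathbf 0}$ are the Hermite basis of the Gaussian law with
density $\phi_{\mathbf 0}^2$.

Elements of $\cH_l$ are continuous, and $X_l$ has full support. Hence the
$\sqrt{\lambda_{\mathbf k}}\phi_{\mathbf k}$ form an orthonormal basis of $\cH_l$. It
diagonalizes the second moment operator
$\widetilde C_l=\E K_l(\cdot,X_l)\otimes K_l(\cdot,X_l)$. This gives the second claim
in (a), and shows that $V_l$ maps onto the centered square-integrable functions of
$X_l$.

Next, integrate $\sum_k\mathsf H_k(x)s^k/\sqrt{k!}=e^{sx-s^2/2}$. For $\xi\sim N(0,1)$,
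this yields
\[
\sum_k\frac{s^k\E\phi_k(\xi)}{\sqrt{k!}}=(1-B^2)^{1/4}e^{Bs^2/2},\qquad
\sum_k\frac{s^k\E\xi\phi_k(\xi)}{\sqrt{k!}}=(1-B^2)^{3/4}se^{Bs^2/2}.
\]
So the squares of the nonzero coefficients are
\begin{equation}\label{e:coef}
\begin{split}
(\E\phi_{2m}(\xi))^2&=(1-B^2)^{1/2}\tbinom{2m}m4^{-m}B^{2m},\\
(\E\xi\phi_{2m+1}(\xi))^2&=(1-B^2)^{3/2}(2m+1)\tbinom{2m}m4^{-m}B^{2m}.
\end{split}
\end{equation}
These are the two laws in \eqref{e:nb}. The first line shows that
$\sum_{\mathbf k}(\E\phi_{\mathbf k})^2/\lambda_{\mathbf k}=\infty$. Hence
$1\notin\cH_l$, and $C_{l,l}$ is injective.

The expansion of $\xi_{l,j}$ involves only multi-indices whose sole odd entry is
$k_j$. These index sets are disjoint for different $j$. The corresponding
$\phi_{\mathbf k}$ have mean zero, so $\sqrt{\lambda_{\mathbf k}}\phi_{\mathbf k}$ is
an eigenvector of $C_{l,l}$, and $V_l$ maps it to $\phi_{\mathbf k}$. Thus
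\begin{equation}\label{e:f}
\ff_l=\sum_{\mathbf k}\E[g_l\phi_{\mathbf k}]\sqrt{\lambda_{\mathbf k}}\,\phi_{\mathbf k},
\end{equation}
and (c) follows from \eqref{e:coef}.

For (b), identify $\cH_l$ with its image under $V_l$, and decompose this image into
Wiener chaoses. On the $m$th chaoses, $I+\fC$ is the restriction of
$R^{(m)}=(R_{l,k}^{\otimes m})_{l,k}$ to symmetric tensors. For $m=1$, it is $R$. For
$m\ge2$, we use a block version of the Schur product argument of \cite{GZ}. The
blockwise tensor product $*$ preserves positivity, because it is a compression of the
full tensor product. Hence $R^{(m)}\preceq(1+\rho)I$ implies
\[
R^{(m+1)}=R^{(m)}*(R-\Delta I)+\Delta I
\preceq\big((1+\rho)(1-\Delta)+\Delta\big)I=\big(1+(1-\Delta)\rho\big)I .
\]
Induction on $m$ and Assumption~\ref{a:gap} give (b).
\end{proof}

\begin{Lemma}\label{l:exp}
Let Assumptions \ref{a:gauss}--\ref{a:regime} hold, and let $t=n^{-\tau+o(1)}$ with
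$\tau>0$. Then
\[
b(t)=n^{-\tau(1-\beta/2)+o(1)},\qquad N(t)\le n^{\tau\beta+o(1)} .
\]
If $\beta>0$, then also $M(t)\ge n^{\tau\beta-o(1)}$.
\end{Lemma}

\begin{proof}
For $0<q\le1$, let $Z(q)=\max_l\prod_j(1-B_j^q)^{-1}$. We have
$-\log(1-B(v)^q)\le C_qv^q$ for all $v>0$. For $v\le1$, this follows from
$B\le\min\{1/2,2v\}$. For $v>1$, it follows from $1-B^q\ge q(1-B)$ and \eqref{e:B}.
Therefore
\[
\log Z(q)\le C_q\Gamma^q\sum_{j\le CT}j^{-aq}.
\]
If $\kappa<\infty$ and $\beta<q<1/a$, the right side is at most
$(\log n)^{\alpha q+\kappa(1-aq)+o(1)}$, and $\alpha q+\kappa(1-aq)<1$. If
$\kappa=\infty$, take $q\in(1/a,1)$ with $\alpha q<1$, so that the right side is
$O(\Gamma^q)$. Thus, for every $q>\beta$ close enough to $\beta$,
\begin{equation}\label{e:Z}
\lambda_{\mathbf 0}^{-1}\le Z(q)=n^{o(1)} .
\end{equation}
By Lemma~\ref{l:pop}(a), $N(t)\le t^{-q}\tr D^q\le Lt^{-q}Z(q)$. By \eqref{e:B},
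Assumption~\ref{a:gap} and $\Gamma\ge c$,
\begin{equation}\label{e:jstar}
\E B_{j_*}^{-1}\le C .
\end{equation}
We apply \eqref{e:nb} with $x=B_j^{q-2}$ and obtain
\[
b(t)\le t^{1-q/2}\E\Lambda^{-(1-q/2)}\le t^{1-q/2}Z(q)^{5/2}\E B_{j_*}^{-1}.
\]
Letting $q\downarrow\beta$ proves both upper bounds. If $\beta=0$, the lower bound on
$b$ follows from $b(t)\ge t/(1+t)$.

Let $\beta>0$. Fix $\kappa'\in(1,\kappa)$ and $y>0$, and put
\[
J=\lfloor(\log n)^{\kappa'}\rfloor,\qquad
\ell=\Big\lfloor\frac{y\log n}{(a\kappa'-\alpha)\log\log n}\Big\rfloor,\qquad
\beta'=\frac{\kappa'-1}{a\kappa'-\alpha}.
\]
For large $n$, we have $2J\le T$, and $B_j=(\log n)^{\alpha-a\kappa'+o(1)}$ uniformly
in $l$ and $J<j\le2J$. The number of sets $I\subset\{J+1,\ldots,2J\}$ with $\ell$
elements is at least $(J/\ell)^\ell=n^{y\beta'+o(1)}$. Each of them satisfies
$\prod_{j\in I}B_j=n^{-y+o(1)}$.

If $y<\tau$, then \eqref{e:Z} shows that $\lambda_{\mathbf k}\ge t$ for all
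$\mathbf k=1_I$. A rank-one perturbation changes the count by at most one, so
$M(t)\ge n^{y\beta'+o(1)}$.

Now take $y=\tau/2$. Given $(l,j_*)$, the event $(m_j)_j=1_I$ has probability at least
\[
2^{-\ell}\lambda_{\mathbf 0}^{3/2}\prod_{j\in I}B_j^2=n^{-\tau+o(1)}.
\]
On this event, $t/(\Lambda+t)\ge n^{-o(1)}$. Summing over $I$ gives
$b(t)\ge n^{-\tau+\tau\beta'/2-o(1)}$. It remains to let $\kappa'\uparrow\kappa$ and,
in the bound for $M$, $y\uparrow\tau$.
\end{proof}

We turn to the sample. The next two lemmas hold under Assumptions~\ref{a:gauss} and
\ref{a:gap} for any sequence of values of $\Gamma$. They also hold for the linear
kernels $K_l(x,y)=\ip xy$. For those, $\fC=R-I$ and $\ff=\fc$, so the conclusion of
Lemma~\ref{l:pop}(b) is part of Assumption~\ref{a:gap}.

Put $t_n=(\log n)^3/n$. Since $\|D\|\le C$, we have $1/n\le Cb(t_n)$. Let $P=U^*U$ be
the projection onto the range of $\wh D$, and put
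$\wh b(t)=t\ip\ff{(\wh D+t)^{-1}\ff}$.

\begin{Lemma}\label{l:samp}
\textup{(a)} There are $\omega_n=o_P(1)$ such that
\[
\pm(\wh D-D)\preceq\omega_n(D+t_n),\qquad \pm(\wh O-O)\preceq2\omega_n(D+t_n).
\]
If $\omega_n\le1/2$, then $b(t)/2\le\wh b(t)\le2b(t)$ for all $t\ge t_n$.

\textup{(b)} $\theta_n:=\|U\ff-z\|+\|\ff-P\ff\|=O_P(\sqrt{b(t_n)})$.
\end{Lemma}

\begin{proof}
(a) Let $\Phi\in\cH$ be the centered embedding of one unit, and put
$Y=(D+t_n)^{-1/2}\Phi$. Then $\E Y\otimes Y\preceq LI$ and $\E\|Y\|^2\le C/t_n$. Let
$Y_1,\ldots,Y_n$ be the copies of $Y$ given by the sample, and put
$\mathcal E=\E\|n^{-1}\sum_iY_i\otimes Y_i-\E Y\otimes Y\|$.

By \cite[Theorem 3.1]{RV}, if $\|Y\|\le A$ and $\|\E Y\otimes Y\|\le1$, then
$\mathcal E\le CA\sqrt{\log n/n}$ whenever the right side is below one. The constant
is absolute, so the bound extends to separable Hilbert spaces. For the Gaussian
kernel, we apply it to $Y/\sqrt L$ with $A^2=4/t_n$. For the linear kernel, $Y$ is
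Gaussian. Then \cite{KL} gives
$\mathcal E\le C(\|\E Y\otimes Y\|\,\E\|Y\|^2/n)^{1/2}+C\E\|Y\|^2/n$. In both cases
$\mathcal E\to0$.

Empirical centering contributes $\|\bar Y\|^2=O_P(1/(nt_n))$. Let $\omega_n$ be the
norm of the error of the sample covariance of $Y$. The two operator bounds follow by
taking its diagonal and off-diagonal parts. The bounds on $\wh b$ follow by inversion.

(b) First, $\|\ff-P\ff\|^2\le\wh b(t_n)$. Write $t=t_n$ and $y=y_t$. By \eqref{e:var},
\[
\E\|z-U\wh D^{1/2}y\|^2\le\|\ff-D^{1/2}y\|^2\le b(t),\qquad t\|y\|^2\le b(t).
\]
Since $0\le\sqrt{x+t}-\sqrt x\le\sqrt t$, it suffices to bound
\begin{equation}\label{e:sqrt}
\big((\wh D+t)^{1/2}-(D+t)^{1/2}\big)y
=\frac1\pi\int_t^\infty\sqrt{s-t}\,(\wh D+s)^{-1}(\wh D-D)(D+s)^{-1}y\,ds .
\end{equation}
For both kernels and every fixed $x\in\cH$, we have
$\E\|\Phi_l\|^2\ip{\Phi_l}{x_l}^2\le C\E\ip{\Phi_l}{x_l}^2$. Consequently,
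$\E\|(\wh D-D)x\|\le Cn^{-1/2}\|D^{1/2}x\|$. Furthermore,
\[
\|D^{1/2}(D+s)^{-1}y\|\le\|(D+s)^{-1}\ff\|\le\sqrt{b(s)}/s,
\]
and $b(s)\le\min\{1,sb(t)/t\}$ for $s\ge t$. The expected norm of \eqref{e:sqrt} is
thus at most
\[
\frac C{\sqrt n}\int_t^\infty s^{-3/2}\sqrt{b(s)}\,ds
\le\frac C{\sqrt n}\Big(\sqrt{b(t)/t}\,\log(1/t)+2\Big)\le C\sqrt{b(t)} .\qedhere
\]
\end{proof}

Part (b) does not involve the filter. This is why the following lower bounds are
uniform, down to arbitrarily small levels.

\begin{Lemma}\label{l:bounds}
Let $\epsilon,s,t$ be deterministic sequences, and let $i\in\{1,2\}$. In \textup{(b)}
and \textup{(c)}, the bounds hold on events of probability tending to one, and neither
the events nor the $O_P$ terms depend on the filter.

\textup{(a)} If $\epsilon/t_n\to\infty$ and $b(\epsilon)\to0$, then deterministic
filters of level $\epsilon$ satisfy
\[
\delta_1^2+\delta_2^2+|\wh\rho-\rho|^2=O_P\big(b(\epsilon)+N(\epsilon)/n\big).
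\]

\textup{(b)} If $t\ge t_n$, all filters of level at most $t$ satisfy
$\wh\rho\ge\rho-O_P(\sqrt{b(t)})$. If also $M(5t)\to\infty$, they satisfy
\[
\delta_i\ge c\sqrt{M(5t)/n}-O_P\big(\sqrt{b(t)}\big).
\]

\textup{(c)} If $t_n\le s\le t$, all filters of level at least $t$ satisfy
\[
\delta_i\ge c\,\wh\rho\sqrt{b(s)}-C\sqrt{sb(t)/t}-O_P\big(\sqrt{b(t_n)}\big).
\]
\end{Lemma}

\begin{proof}
We first separate signal from noise. Put $W_l=\sum_{k\ne l}g_k(X_k)-\rho g_l(X_l)$. By
the eigenvalue equation for $\fc$, the variable $W_l$ is uncorrelated with $X_l$, and
hence independent of it. Its variance $\sigma_l^2$ lies in $[\Delta^3,L^3]$. Define
\[
\zeta_l=n^{-1/2}U_l^*H(W_l^{(1)},\ldots,W_l^{(n)})^\top .
\]
Given the observations of feature $l$, the coordinates of $\zeta_l$ in an eigenbasis
of the range of $\wh C_{l,l}$ are independent $N(0,\sigma_l^2/n)$ variables. We have
$U_l^*\sum_{k\ne l}z_k=\rho U_l^*z_l+\zeta_l$. Replacing $z$ by $U\ff$ on both sides
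gives
\begin{equation}\label{e:signal}
\cU\ff=\rho P\ff+\zeta+e_0,\qquad\|e_0\|\le2L\theta_n .
\end{equation}

Suppose that each component $q_l$ of $q\in\cH$ depends only on the observations of
feature $l$. Then
\begin{equation}\label{e:max}
\sup_\psi|\ip q{\Psi^i\zeta}|=\|q\|\,O_P(n^{-1/2}).
\end{equation}
Indeed, arrange the positive eigenvalues of $\wh C_{l,l}$ in decreasing order. Since
$\psi^i$ is monotone with values in $[0,1]$, summation by parts bounds the
contribution of feature $l$ by $\max_m|\sum_{j\le m}q_{l,j}\zeta_{l,j}|$. Kolmogorov's
inequality, applied conditionally, gives \eqref{e:max}.

We work on the event $\omega_n\le1/2$. A filter of level $\epsilon$ satisfies
$\psi(x)^2\le2x/(x+\epsilon)$ and $(1-\psi(x))^2\le2\epsilon/(x+\epsilon)$. Put
$h=(I-\Psi)\ff$, so that $\|h\|^2\le2\wh b(\epsilon)$. Since $\Psi P=\Psi$, equation
\eqref{e:signal} gives
\begin{equation}\label{e:resid}
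(\wh\fC-\rho)\ff=-\rho h+\Psi(\zeta+e_0-\cU h).
\end{equation}

(a) We have $\tr\Psi^2\le4\tr\wh D(D+\epsilon)^{-1}$, and the last trace has mean at
most $N(\epsilon)$. Hence $\|\Psi\zeta\|^2=O_P(N(\epsilon)/n)$. The squared norm of
\eqref{e:resid} is therefore $O_P(b(\epsilon)+N(\epsilon)/n)$. This is $o_P(1)$,
because $N(\epsilon)\le C/\epsilon$.

For a unit vector $x$, write $\Psi x=\wh D^{1/2}y$ with $y$ in the range of $\wh D$.
Then $y$ is linear in $x$, and $\|y\|^2\le1/\epsilon$. By Lemma~\ref{l:samp}(a),
uniformly in $x$,
\[
\ip y{(D+t_n)y}\le\frac{1+t_n/\epsilon}{1-\omega_n}=1+o_P(1),\qquad
\ip x{\wh\fC x}=\ip y{\wh Oy}\le\ip y{Oy}+o_P(1).
\]
The condition $D^{1/2}y\perp\ff$ is a single linear constraint on $x$. Under it,
$\ip y{Oy}\le(1-\Delta)\rho\ip y{Dy}$. By the min-max principle, the second eigenvalue
of $\wh\fC$ is at most $\rho-\Delta^2+o_P(1)$. Expanding $\ff$ in eigenvectors of
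$\wh\fC$ now shows that $\delta_1+|\wh\rho-\rho|\le C\|(\wh\fC-\rho)\ff\|$ with
probability tending to one. Finally, $\delta_2\le\delta_1+\|h\|+\theta_n$.

For the lower bounds, choose the sign of $\wh\ff$ that attains $\delta_i$. Since $U$
is isometric on the range of $P$, we have
$\|\Psi^{i-1}\wh\ff-\ff\|\le\delta_i+\theta_n$. Thus $\Psi\wh\ff$ lies within
$\delta_i+\theta_n$ of $\ff-h$ if $i=1$, and of $\ff$ if $i=2$. We insert this and
\eqref{e:signal} into $\wh\rho\,\Psi^{i-1}\wh\ff=\Psi^i\cU\Psi\wh\ff$. The result is
\begin{equation}\label{e:basic}
\wh\rho\,\ff=\Psi^i(\rho\ff+\zeta+e_1)+e_2,\qquad
\|e_1\|\le L\|h\|,\quad\|e_2\|\le C(\delta_i+\theta_n).
\end{equation}

(b) Here $\|h\|^2\le2\wh b(t)\le4b(t)$. The bound on $\wh\rho\ge\ip\ff{\wh\fC\ff}$
follows from \eqref{e:resid} and \eqref{e:max}. Since $\|\Psi^i\ff-\ff\|\le2\|h\|$,
equation \eqref{e:basic} gives
\[
\|\Psi^i\zeta-(\wh\rho-\rho)\ff\|\le C\delta_i+O_P\big(\sqrt{b(t)}\big).
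\]
This bounds the component of $\Psi^i\zeta$ orthogonal to $\ff$, and \eqref{e:max}
bounds the component along $\ff$. Hence $\|\Psi^i\zeta\|\le C\delta_i+O_P(\sqrt{b(t)})$.

On the other hand, some $C_{l,l}$ has at least $M(5t)/L$ eigenvalues in $[5t,\infty)$.
As $\wh C_{l,l}\succeq(C_{l,l}-t)/2$, the operator $\wh C_{l,l}$ has at least as many
in $[2t,\infty)$. On that interval $\psi^i\ge1/2$. The conditional law of $\zeta_l$
shows that, with probability tending to one, $\|\Psi^i\zeta\|^2\ge cM(5t)/n$ for all
the filters considered.

(c) We take the inner product of \eqref{e:basic} with $q=s(\wh D+s)^{-1}\ff$. For a
filter of level $\epsilon\ge t$, the spectral theorem gives
\[
\ip q\ff=\wh b(s),\qquad\|q\|^2\le\wh b(s),\qquad
\|\Psi q\|^2\le(s/\epsilon)\,\wh b(s).
\]
By the Cauchy--Schwarz inequality,
\[
\ip q{\Psi^i\ff}^2\le\wh b(s)\,\ip\ff{s(\wh D+s)^{-1}\Psi^2\ff}
\le2\wh b(s)\frac{s\wh b(\epsilon)}\epsilon,\qquad
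\ip q{\Psi^ie_1}^2\le2L^2\,\wh b(s)\frac{s\wh b(\epsilon)}\epsilon .
\]
We use $\wh b(\epsilon)/\epsilon\le\wh b(t)/t$ and \eqref{e:max}, and divide by
$\wh b(s)^{1/2}$. This yields
\[
\wh\rho\,\wh b(s)^{1/2}\le C\big(s\wh b(t)/t\big)^{1/2}+O_P(n^{-1/2})
+C(\delta_i+\theta_n).
\]
Lemma~\ref{l:samp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rates}]
The upper bounds in (a) and (b) follow from Lemma~\ref{l:exp} and
Lemma~\ref{l:bounds}(a). For the lower bounds, let $\beta>0$, $\nu=1-\beta/2$ and
$\tau_*=2/(2+\beta)$.

By Lemma~\ref{l:bounds}(b), for any fixed $\vartheta>0$, we have
$\wh\rho\ge\rho-o_P(1)$ uniformly over filters of level at most $n^{-\vartheta}$. For
the ridge filter,
\begin{equation}\label{e:rayleigh}
\wh\rho=\max_{y\ne0}\frac{\ip y{\wh Oy}}{\ip y{(\wh D+\epsilon)y}} .
\end{equation}
Raising $\epsilon$ from $n^{-\vartheta}$ to at most $1$ therefore reduces $\wh\rho$ by
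a factor of at most $n^\vartheta$. Since $\vartheta$ is arbitrary,
$\inf_{\mathcal F_n}\wh\rho\ge n^{-o_P(1)}$.

Take $t=n^{-\tau}$ and $s=n^{-\sigma}$ with $0<\tau<\sigma<1$. By Lemma~\ref{l:exp},
\[
b(s)=n^{-\sigma\nu+o(1)},\qquad
sb(t)/t=n^{-\sigma\nu-(\sigma-\tau)\beta/2+o(1)},\qquad b(t_n)=n^{-\nu+o(1)} .
\]
So the first term in Lemma~\ref{l:bounds}(c) dominates. Letting $\sigma\downarrow\tau$,
we obtain
\begin{equation}\label{e:lowbias}
\delta_i^2\ge n^{-\tau\nu-o_P(1)}\quad
\text{uniformly over }\psi\in\mathcal F_n\text{ of level at least }n^{-\tau}.
\end{equation}
If $\tau_*<\tau<1$, then $\tau\beta-1>-\tau\nu$, and Lemma~\ref{l:bounds}(b) gives
\begin{equation}\label{e:lowvar}
\delta_i^2\ge n^{\tau\beta-1-o_P(1)}\quad
\text{uniformly over all filters of level at most }n^{-\tau}.
\end{equation}
Part (a) follows from \eqref{e:lowbias} with $\tau_0=\tau$ if $\tau\le\tau_*$, and
from \eqref{e:lowvar} otherwise. Part (b) follows by combining the two bounds and
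letting $\tau\downarrow\tau_*$.

For (c), write $\epsilon=\epsilon_n$. We show that $\rho-\wh\rho\asymp b(\epsilon)$
with probability tending to one. For $r\in[\rho/2,\rho]$, put
$Q_r(y)=r\ip y{(\wh D+\epsilon)y}-\ip y{\wh Oy}$. By \eqref{e:rayleigh},
$\wh\rho\le r$ if and only if $Q_r\ge0$. The kernels are bounded by one, so a variance
bound in Hilbert--Schmidt norm gives
$\|\wh D-D\|+\|\wh O-O\|=O_P(n^{-1/2})=o_P(\epsilon)$. Put $x=\ip{D^{1/2}y}\ff$. By
Lemma~\ref{l:pop}(b), with probability tending to one and uniformly in $y$ and $r$,
\[
Q_r(y)+(\rho-r)\|D^{1/2}y\|^2\asymp\|D^{1/2}y-x\ff\|^2+\epsilon\|y\|^2 .
\]
The right side is at least $x^2b(\epsilon)$ by \eqref{e:var}, and it is at least
$\|D^{1/2}y\|^2-x^2$. Hence it is at least $b(\epsilon)\|D^{1/2}y\|^2/2$, and
$Q_r\ge0$ for $r=\rho-cb(\epsilon)$. For $y=y_\epsilon$, the right side is at most
$b(\epsilon)$, while $\|D^{1/2}y_\epsilon\|\to1$ because $b(\epsilon)\to0$. Hence
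$Q_r(y_\epsilon)<0$ for $r=\rho-Cb(\epsilon)$. Together with Lemma~\ref{l:exp}, this
proves the first claim in (c).

Finally, let the model be fixed with $T<\infty$, and condition on $(l,j_*)$. By
\eqref{e:coef}, a vector $(m_j)_j$ has probability of order
$\Lambda\prod_j(m_j+1)^{r_j-1}$. The conditional mean of $\epsilon/(\Lambda+\epsilon)$
is therefore of order
\[
\sum_{(m_j)}\min\{\Lambda,\epsilon\}\prod_j(m_j+1)^{r_j-1}.
\]
For large $x$, the set $\{\Lambda\ge e^{-x}\}$ lies between two cubes with sides of
order $x$. The sum of the products over this set is thus of order
$x^{\sum_jr_j}=x^{1+Tp_l/2}$. Now split the displayed sum into the part
$\Lambda\ge\epsilon$ and the parts $e^{-k-1}\epsilon\le\Lambda<e^{-k}\epsilon$,
$k\ge0$. This shows that it is of order $\epsilon(\log(1/\epsilon))^{1+Tp_l/2}$.
\end{proof}

\begin{Remark}
The proof of (c) uses independence of the units only through the
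$\sqrt n$-consistency of the covariance estimators. Part (c) therefore remains true
for dependent units that satisfy \cite[Assumption 4]{GKGK}.
\end{Remark}

\section{The breakdown threshold for a fixed kernel parameter}\label{sec:threshold}

For fixed $\gamma$, Theorem~\ref{t:rates} covers $T=(\log n)^{\kappa+o(1)}$ with
$\kappa<a$. To treat larger $T$ with an exact constant, we need the constant in the
eigenvalue decay.

\begin{Assumption}\label{a:power}
The parameter $\gamma$ is fixed, $T$ is finite and $T\to\infty$. There are $A_l>0$
such that $j^a\mu_{l,j}\to A_l$ whenever $j=j_n\to\infty$ and $j/T\to0$.
\end{Assumption}

With $B=B(v)$, define
\[
\eta(v)=\log\frac1{1-B}+\frac{B^2}{1-B^2}\log\frac1B,\qquad
\chi_a=\int_0^\infty\eta(x^{-a})\,dx,\qquad
\Theta_l=\chi_a(A_l\gamma T)^{1/a}.
\]
The integral is finite, because $\eta(v)\le C\log(1+v)$ by \eqref{e:B}. Let
$\mathcal V_l$ be the span of $K_l(\cdot,X_l^{(1)}),\ldots,K_l(\cdot,X_l^{(n)})$.

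\begin{Theorem}\label{t:threshold}
Let Assumptions \ref{a:gauss}, \ref{a:gap} and \ref{a:power} hold.

\textup{(a)} If $\limsup\Theta_l/\log n<1$ for all $l$, then the ridge filter with
$\epsilon_n=(\log n)^4/n$ satisfies $\delta_1+\delta_2+|\wh\rho-\rho|=o_P(1)$.

\textup{(b)} If $\liminf\Theta_l/\log n>1$, then the projection of $\ff_l$ onto
$\mathcal V_l$ has norm $o_P(1)$. If this holds for all $l$, then all unit vectors of
$\bigoplus_l\mathcal V_l$ are, uniformly, at distance $\sqrt2+o_P(1)$ from $\ff$.
\end{Theorem}

\begin{proof}
Fix $l$ and omit it from $\Theta_l$, $K_l$ and $X_l$. Let the $m_j$ be independent and
as in \eqref{e:nb}, but with all $r_j=1/2$. Put
$\Xi=-\log\big(\lambda_{\mathbf 0}\prod_jB_j^{2m_j}\big)$. Then
$\E\Xi=\sum_j\eta(\Gamma\mu_{l,j})$. Write this sum as an integral by setting
$j=\lceil x\Gamma^{1/a}\rceil$. Since $\Gamma^{1/a}=o(T)$, Assumption~\ref{a:power}
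and dominated convergence give $\E\Xi\sim\Theta$. For $s\ge0$,
\[
F(s):=\log\E e^{-s\Xi}
=\sum_j\Big(s\log(1-B_j)+\frac12\log\frac{1-B_j^2}{1-B_j^{2+2s}}\Big),
\]
and
\[
F''(s)=\sum_j\frac{2B_j^{2+2s}\log^2B_j}{(1-B_j^{2+2s})^2}
\le\sum_j\frac{2B_j^2\log^2B_j}{(1-B_j^2)^2}\le C\sum_jB_j\le C\Theta .
\]
Consequently,
\begin{equation}\label{e:Xi}
\Xi/\Theta\to1\ \text{ in probability},\qquad F(s)\le-s\E\Xi+Cs^2\Theta .
\end{equation}
Given $(l,j_*)$, the variable $-\log\Lambda$ has the law of
$\Xi+(1+2m')\log(1/B_{j_*})$, where $m'$ is geometric with mean
$B_{j_*}^2/(1-B_{j_*}^2)$. The second summand is nonnegative. Its unconditional mean is
bounded, by \eqref{e:jstar} and the inequality $2B^2\log(1/B)\le1-B^2$.

(a) It follows that $\Lambda\ge n^{-1+c}$ with probability tending to one. Thus
$b(\epsilon_n)\to0$. Also $N(\epsilon_n)/n\le L/(n\epsilon_n)\to0$, and
Lemma~\ref{l:bounds}(a) applies.

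(b) Choose $\vartheta>0$ such that $t:=e^{-(1-\vartheta)\Theta}\le n^{-1-\vartheta}$
for large $n$. Let $\Pi=1_{[0,t]}(\widetilde C_l)$, where $\widetilde C_l$ is the
second moment operator from the proof of Lemma~\ref{l:pop}. Put
$x_i=\Pi K(\cdot,X^{(i)})$ and $G=(\ip{x_i}{x_k})_{i,k\le n}$. The space
$\mathcal V_l$ is contained in the orthogonal sum of the range of $I-\Pi$ and the span
of the $x_i$. So, if $G$ is invertible, the squared norm of the projection is at most
\[
\|(I-\Pi)\ff_l\|^2+\|G^{-1}\|\sum_i\ip{\ff_l}{x_i}^2 .
\]
By \eqref{e:f}, the first term is at most $\PP(\Xi<(1-\vartheta)\Theta)$, which tends
to zero. The sum has mean at most $nt\to0$. It remains to prove that
$\|G-I\|=o_P(1)$.

We begin with the diagonal. In one coordinate, \eqref{e:mehler} with $q=B^{1+s}$ gives
\[
\sum_k\big((1-B)B^k\big)^{1+s}\phi_k(x)^2
=(1-B)^s\Big(\frac{1-B^2}{1-q^2}\Big)^{1/2}
\exp\Big(wx^2\Big(\frac q{1+q}-\frac B{1+B}\Big)\Big).
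\]
The exponential factor is at most one. Multiply over the coordinates, and use
\eqref{e:Xi} with a small fixed $s>0$. For every $x\in\mathcal S_l$, we obtain
\begin{equation}\label{e:head}
\|(I-\Pi)K(\cdot,x)\|^2
\le t^{-s}\sum_{\mathbf k}\lambda_{\mathbf k}^{1+s}\phi_{\mathbf k}(x)^2
\le t^{-s}e^{F(s)}\le e^{-c\Theta}\le n^{-c}.
\end{equation}
Hence $1-n^{-c}\le G_{ii}\le1$.

Next, we bound the columns of the off-diagonal part $G^\circ$. For fixed $m$ and large
$n$,
\[
\E K(X^{(1)},X^{(2)})^m=\prod_j(1+4m\Gamma\mu_{l,j})^{-1/2}
\le\exp\big(-c(m\Gamma)^{1/a}\big),
\]
where $c$ does not depend on $m$. As $\Gamma^{1/a}\ge c\log n$, we can fix $m$ so that
this is at most $n^{-5}$. By Markov's inequality and \eqref{e:head}, outside an event
of probability at most $n^{-2}$, all entries of $G^\circ$ are bounded in absolute
value by $u=n^{-1/m}+n^{-c}$.

Given $X^{(k)}$, the variables $G_{ik}^21\{|G_{ik}|\le u\}$, $i\ne k$, are
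independent, lie in $[0,u^2]$ and have means at most $t$. Their sum $\Sigma_k$ thus
satisfies $\E\exp(\Sigma_k/u^2)\le\exp(2nt/u^2)$. By Jensen's inequality,
\begin{equation}\label{e:col}
\E\max_k\sum_{i\ne k}G_{ik}^2\le2nt+u^2\log n+n^{-1}\le n^{-c}.
\end{equation}

Finally, we decouple. Let $I$ be a uniformly random subset of $\{1,\ldots,n\}$. Then
$G^\circ$ is four times the average over $I$ of the submatrix $G_{I,I^c}$, padded with
zeros. Hence $\E\|G^\circ\|\le4\max_I\E\|G_{I,I^c}\|$. Fix $I$ and condition on
$(X^{(i)})_{i\in I}$. The columns $y_k$ of $G_{I,I^c}$ are then independent, and
$\E y_ky_k^\top\preceq tG_{I,I}$. By \cite[Theorem 5.1]{Tro}, independent positive
semidefinite random matrices $Y_k$ of order at most $n$ satisfy
\[
\E\Big\|\sum_kY_k\Big\|\le2\Big\|\sum_k\E Y_k\Big\|+C\log(2n)\E\max_k\|Y_k\| .
\]
We apply this to $Y_k=y_ky_k^\top$, take expectations and use \eqref{e:col}. This
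gives
\[
(\E\|G^\circ\|)^2\le32nt\,(1+\E\|G^\circ\|)+Cn^{-c}\log n .
\]
Thus $\E\|G^\circ\|\to0$, which completes the proof.
\end{proof}

\begin{Remark}
Part (b) applies to $\wh\ff$ for every filter with $\wh\rho>0$, because $\wh\ff$ then
lies in the range of $\wh D$. For the ridge filter and $n\ge2$, the condition
$\wh\rho>0$ holds almost surely. Indeed, the Gram matrices are nonsingular, so
$\wh\fC$ is nonzero, and its trace is zero. Part (b) concerns the eigenvector error
used in \cite{GKGK}. It makes no assertion about the scores.
\end{Remark}

\section{Multiple functional CCA}\label{sec:fcca}

The functional approach of \cite[Section 3]{GKGK} expands the time courses in a basis
and applies ridge-regularized linear CCA to the coefficients. We take a complete
orthonormal basis of $\mathcal S_l$. An example is the Fourier basis with $T$ elements
per indicator, for an equispaced grid and odd $T$. The method is then the ridge
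estimator of Definition~\ref{d:filter} for the kernels $K_l(x,y)=\ip xy$. The target
scores $z$ are the same as before, so $\delta_2$ compares the two approaches on a
common scale.

\begin{Theorem}\label{t:func}
Let Assumptions \ref{a:gauss} and \ref{a:gap} hold. For multiple functional CCA with a
complete orthonormal basis,
\[
\delta_1^2+\delta_2^2=
\begin{cases}
O_P\big((T+\log^4n)/n\big)&\text{if }\epsilon_n=(\log n)^4/n\text{ and }T<\infty,\\
O_P\big(n^{-a/(a+1)}\big)&\text{if }\epsilon_n=n^{-a/(a+1)}.
\end{cases}
\]
Suppose that Assumption~\ref{a:regime} also holds, with $\kappa>1$. Use the first
choice of $\epsilon_n$ if $\kappa<\infty$, and the second otherwise. Then, for some
$c>0$ and with probability tending to one,
\[
\delta_2^{\mathrm{functional}}\le n^{-c}\inf_{\psi\in\mathcal F_n}\delta_2^{\mathrm{kernel}} .
\]
\end{Theorem}

\begin{proof}
For the linear kernels, $D$ has the eigenvalues $\mu_{l,j}$. Hence
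$b(\epsilon)\le\epsilon/\Delta$ and $N(\epsilon)\le C\min\{T,\epsilon^{-1/a}\}$.
Lemma~\ref{l:bounds}(a) gives both rates. We compare them with
Theorem~\ref{t:rates}(b). If $1<\kappa<\infty$, the first rate is $n^{-1+o(1)}$,
whereas $(2-\beta)/(2+\beta)<1$. If $\kappa=\infty$, then
$(2-\beta)/(2+\beta)=(2a-1)/(2a+1)<a/(a+1)$.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

\subsection{Brownian time courses}
By \eqref{e:bm}, the eigenvalues in Example~\ref{ex:bm} satisfy
Assumption~\ref{a:power} with $a=2$ and $A_l=p^2/\pi^2$. To evaluate $\chi_2$,
substitute $x=\sqrt8\sinh u$, for which $B(x^{-2})=e^{-2u}$. Then
\begin{align*}
\chi_2&=\sqrt8\sum_{k\ge1}\int_0^\infty\Big(\frac{e^{-2ku}}k+2ue^{-4ku}\Big)\cosh u\,du\\
&=\sqrt8\sum_{k\ge1}\Big(\frac2{4k^2-1}+\frac1{(4k-1)^2}+\frac1{(4k+1)^2}\Big)
=\frac{\pi^2}{\sqrt8}.
\end{align*}
Hence $\Theta_l=\pi p\sqrt{\gamma T/8}$, and the threshold $\Theta_l=\log n$ is
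\[
T=\frac{8(\log n)^2}{\pi^2p^2\gamma}.
\]
For fixed $\gamma$ and $1<\kappa<2$, formula \eqref{e:beta} gives $\beta=1-1/\kappa$.
Table~\ref{tab:1} now follows from Theorems~\ref{t:rates} and \ref{t:threshold}.
Rescaling to $\gamma\asymp1/T$ removes the breakdown, but a polynomial loss remains,
since then $\beta=(1-1/\kappa)/2$ for all $\kappa>1$.

\subsection{Counterexamples to the rate \texorpdfstring{\eqref{e:claimed}}{(2)}}
In Example~\ref{ex:bm}, fix $T\le\infty$ and $\Gamma$, and take $L=2$. Let the
eigenvalues of $Q$ be the reciprocals $1/2,1/3,1/5,\ldots$ of the first $Tp$ primes.
By the chaos decomposition, the eigenvalues of $\fC$ are $\pm1/m$, where $m\ge2$ ranges
over the integers composed of these primes. They are isolated, and they are simple by
unique factorization. The kernels are bounded, the units are independent, and the
$C_{l,l}$ are strictly positive by Lemma~\ref{l:pop}. So all hypotheses of
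\cite[Theorem 1]{GKGK} hold for $\epsilon_n=n^{-1/5}$, and \eqref{e:claimed} asserts
errors of order $O_P(n^{-1/5})$.

For finite $T$, Theorem~\ref{t:rates}(c) gives instead
\[
\rho-\wh\rho\asymp n^{-1/5}(\log n)^{1+Tp/2}
\]
with probability tending to one. The case $T=p=1$ is a bivariate normal pair. For
$T=\infty$, we have $\beta=1/2$, and
\[
\rho-\wh\rho=n^{-3/20+o_P(1)},\qquad\delta_1=n^{-3/40+o_P(1)} .
\]
The step of the proof in \cite{GKGK} that fails is the bias bound (17). It treats
$C_{l,l}^{-1/2}$ as bounded, which is impossible for a trace-class operator on an
infinite-dimensional space.

In the same example with $T=\infty$, the best rate for $\delta_1$ is
$n^{-3/10+o_P(1)}$, which is faster than $n^{-1/5}$. It is attained at
$\epsilon_n=n^{-4/5}$. Under the restriction $n^{1/3}\epsilon_n\to\infty$, however,
\eqref{e:lowbias} gives $\delta_1\ge n^{-1/8-o_P(1)}$. For rougher curves, with
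$T=\infty$ and $1<a<7/6$, Theorem~\ref{t:rates}(b) shows that no ridge parameter in
$(0,1]$ achieves $\delta_1=O_P(n^{-1/5})$.

\section{Concluding remarks}\label{sec:final}

For the Gaussian models studied here, the accuracy of multiple kernel CCA is governed
by the exponent $\beta$. When $\beta>0$, the squared bias is $\epsilon^{1-\beta/2}$ and
the variance is $\epsilon^{-\beta}/n$, up to factors $n^{o(1)}$. Both the loss of the
nearly parametric rate and the breakdown for fixed $\gamma$ occur when the number of
time points is only a power of $\log n$.

The lower bounds concern procedures built on the kernel \eqref{e:kernel}, with
$\gamma T$ bounded below. They do not cover $\gamma T\to0$, where the kernel becomes
flat. Theorem~\ref{t:func} shows that they are not limits for all estimators. Its
conclusion agrees with the empirical comparison in \cite{GKGK}, but it is asymptotic,
and it relies on the linearity of the optimal transformations. For other distributions,
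the kernel approach can detect dependence that a linear method misses. We have not
determined the factors $n^{o(1)}$, a matching eigenvector lower bound for $\beta=0$, or
the behavior at the threshold itself.

\end{document}
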